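# Observation-Adjusted Control Limits That Make the CUSUM Test Asymptotically Optimal on a Continuum of Parameter Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the post-change parameters at which a CUSUM test with observation-adjusted control limits (CUSUM-OAL) can attain Lorden's asymptotic bound. The observations are independent and come from an exponential family with known pre-change parameter. For upward changes of one parameter, a limit that decreases in $k$ sliding means makes the test optimal at no more than $k+1$ points. A limit that decreases in a second CUSUM statistic can make it optimal on a whole interval. We find the attainable sets for any fixed collection of CUSUMs and any number of sliding means, and the least number of CUSUMs needed for a given interval. In a $d$-parameter family, finitely many fixed CUSUMs give worst-case delay at most $(\log\gamma+\frac d2\log\log\gamma+O(1))/I(v)$, uniformly over any given compact set of interior parameters that excludes the pre-change one. Here $\gamma$ is the required in-control average run length and $I(v)$ is the Kullback–Leibler information. The results are illustrated with changes in the index of an extremely heavy Pareto tail.

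## 1. Introduction

A sequential test for a change in distribution should signal soon after the change and seldom before it. The standard choice is the CUSUM test of Page (1954). Let $Z_n(v)$ be the log-likelihood ratio of the $n$th observation for a post-change parameter $v$, and put

$$W_n(v)=\max_{0\le j\le n}\sum_{i=n-j+1}^nZ_i(v)=\big(W_{n-1}(v)+Z_n(v)\big)^+,\qquad W_0(v)=0. \tag{1}$$

The test fixes a reference value $v_1$ and stops when $W_n(v_1)\ge c$. If the post-change parameter equals $v_1$, it minimizes the worst-case delay of Lorden (1971); see Moustakides (1986). In a one-parameter exponential family it is not even asymptotically optimal at any other parameter.

Tang and Han (2023, 2024) proposed letting the data move the control limit. Their CUSUM-OAL test stops when

$$W_n(v_1)\ge c\,g(\hat Z_n), \tag{2}$$

where $g$ is decreasing and $\hat Z_n$ is a cumulative or sliding mean of the $Z_i(v_1)$. They report shorter delays over a range of parameters when the change occurs at the start of monitoring, in particular for Pareto observations with infinite mean. This suggests a question. *At how many parameters can an adjusted limit make the CUSUM test asymptotically optimal, whenever the change occurs?*

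The answer depends on the adjusting statistic. In a one-parameter exponential family, test (2) can be optimal at no more than two upward changes, however $g$ and the window are chosen. If the mean is replaced by a second CUSUM, the test can be optimal on an interval. For a normal mean, two CUSUMs cover all shifts in $[v_1,2v_1]$.

Unknown post-change parameters have been studied extensively. The generalized likelihood ratio (GLR) test is asymptotically optimal on a continuum (Lorden 1971; Lai 1998), and Siegmund and Yakir (2008) found the minimax delay in multiparameter exponential families. The storage used by the GLR test is not bounded as the run length grows, even in its fast implementations (Romano et al. 2023). Parallel CUSUMs with constant limits are recursive, but approach optimality over a range only as more charts are added (Han et al. 2007).

Another approach estimates the parameter online. Lorden and Pollak (2008) obtain second-order optimality with three registers, for one parameter and a delay averaged over the pre-change data. Under Lorden's criterion, Xie, Moustakides and Xie (2023) obtain first-order optimality with a growing window. Halme, Poor and Koivunen (2026) reduce the remainder to $O((\log\log\gamma)^2)$ with windows of length up to order $\log\gamma$. They note that worst-case bounds for recursive estimation schemes are difficult, since the past can leave the estimator in an unfavourable state. The tests constructed here are monotone in ordinary CUSUM statistics, so no past is worse than the empty one. Their remainder is $O(\log\log\gamma)$ in every dimension, and the number of stored statistics does not depend on $\gamma$.

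The geometry behind the construction is known in queueing and risk theory. The most likely way for a process to cross two straight lines can be to pass through their intersection (Lieshout and Mandjes 2007; Avram, Palmowski and Pistorius 2008). Sums of CUSUMs computed from separate data streams were studied by Mei (2010). We combine CUSUMs of the same stream, with weights that reproduce the likelihood ratio of a parameter for which no chart is run.

Section 2 states the results. Section 3 applies them to Pareto tails, and Section 4 concludes. The proofs are in the Appendix.

## 2. CUSUM-OAL tests and their sets of optimality

Let $X_1,X_2,\dots$ be independent observations, with natural filtration $(\mathcal F_n)$, from the exponential family

$$\frac{dP_v}{dP_0}(x)=\exp\{v\cdot Y(x)-\psi(v)\},\qquad v\in\Theta\subset\mathbb R^d .$$

We assume throughout that

**(I)** $\Theta$ is the interior of the natural parameter space, and $0\in\Theta$;

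**(II)** $Y$ is not concentrated on a hyperplane.

We centre $Y$ so that $E_0Y=0$. Write $Y_n=Y(X_n)$, $Z_n(v)=v\cdot Y_n-\psi(v)$ and $I(v)=E_vZ(v)$, where $Z(v)$ denotes a generic increment.

Under $\mathbf P_{\tau,v}$ the observations have law $P_0$ before time $\tau$ and law $P_v$ from time $\tau$ on. The in-control average run length (ARL) of a stopping time $T$ is $E_0T$. Its worst-case delay is

$$D_v(T)=\sup_{\tau\ge1}\ \operatorname{ess\,sup}\ \mathbf E_{\tau,v}\big[(T-\tau+1)^+\mid\mathcal F_{\tau-1}\big].$$

Lorden (1971) proved that if $E_0T_\gamma\ge\gamma$, then $D_v(T_\gamma)\ge(1+o(1))\log\gamma/I(v)$ as $\gamma\to\infty$, for each $v\ne0$. We call $(T_\gamma)$ *optimal at $v$* if $D_v(T_\gamma)\sim\log\gamma/I(v)$.

Fix reference values $v_1,\dots,v_m$ and an integer $k\ge0$. For $a\in\{1,2,\dots,\infty\}$, let $\hat Z_n(a)$ be the mean of the last $\min\{n,a\}$ values of $Z_i(v_1)$. We consider the tests

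$$T=\min\Big\{n\ge1:\ W_n(v_1)\ge g_n\big(W_n(v_2),\dots,W_n(v_m),\hat Z_n(a_1),\dots,\hat Z_n(a_k)\big)\Big\}, \tag{3}$$

where each $g_n$ is a Borel function into $[-\infty,\infty]$ that is nonincreasing in every argument.

A *design* is a family $(T_\gamma)$ of such tests with $E_0T_\gamma\ge\gamma$. The functions $g_n$ and the windows $a_j$ may depend on $\gamma$ in any way, while the references and $k$ stay fixed. Test (2) has $m=k=1$. Time-varying limits and parallel CUSUM charts are also included.

### 2.1. One parameter

Let $d=1$, $\Theta_+=\Theta\cap(0,\infty)$ and $0<v_1<\dots<v_m$. Put $\kappa(v)=\psi(v)/v$ and $\kappa_i=\kappa(v_i)$, so that $Z(v)=v(Y-\kappa(v))$. On $\Theta_+$ the function $\kappa$ is strictly increasing and $0<\kappa<\psi'$. Hence the equation

$$\psi'(\sigma(v))=\kappa(v)$$

defines a continuous increasing function with $0<\sigma(v)<v$. The drift $E_uZ(v)$ has the sign of $u-\sigma(v)$. In the terminology of Tang and Han (2024), $\sigma(v)$ separates the small changes from the large changes for the reference $v$.

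For $v\in[v_i,v_{i+1}]$ we have the identity $Z(v)=p_i(v)Z(v_i)+q_i(v)Z(v_{i+1})$, where

$$p_i(v)=\frac{v\,(\kappa_{i+1}-\kappa(v))}{v_i\,(\kappa_{i+1}-\kappa_i)}\ge0,\qquad q_i(v)=\frac{v\,(\kappa(v)-\kappa_i)}{v_{i+1}(\kappa_{i+1}-\kappa_i)}\in[0,1]. \tag{4}$$

Define the closed set

$$\mathcal E=\{v_1,\dots,v_m\}\ \cup\ \bigcup_{i<m}\{v\in(v_i,v_{i+1}):\ p_i(v)\le1\}.$$

The formula for $p_i$ is strictly concave on $\Theta_+$ and has its maximum at $\sigma(v_{i+1})$. Also $p_i(v_i)=1$ and $p_i(v_{i+1})=0$. So if $v_i\ge\sigma(v_{i+1})$, then $\mathcal E$ contains $[v_i,v_{i+1}]$. Otherwise $\mathcal E\cap(v_i,v_{i+1}]$ is an interval $[v_i',v_{i+1}]$ with $\sigma(v_{i+1})<v_i'<v_{i+1}$.

**Theorem 2.1.** *Let $d=1$, and fix $0<v_1<\dots<v_m$.*

*(i) A design with $k$ sliding means is optimal at no more than $k$ points of $\Theta_+\setminus\mathcal E$.*

*(ii) For any $u_1,\dots,u_k\in\Theta_+$, some design with $k$ sliding means is optimal at every point of $\mathcal E\cup\{u_1,\dots,u_k\}$.*

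*(iii) Let $V\subset\Theta_+$ be a nondegenerate compact interval not contained in $\mathcal E$. There is a constant $C$ such that, for all $k\ge1$,*

$$1+\frac1{Ck}\ \le\ \inf\ \sup_{v\in V}\ \limsup_{\gamma\to\infty}\frac{I(v)D_v(T_\gamma)}{\log\gamma}\ \le\ 1+\frac Ck,$$

*where the infimum is over designs with $k$ sliding means.*

**Remark 1.** For $m=1$ we have $\mathcal E=\{v_1\}$, so test (2) is optimal at no more than two positive parameters. Tang and Han also use the variant of (1) that omits $j=0$. The proof of (i) applies to it unchanged.

Write $\sigma^j$ for the $j$th iterate of $\sigma$.

**Corollary 2.2.** *Let $\underline v<\bar v$ lie in $\Theta_+$. For every $k$, the least number of positive references for which some design is optimal on all of $[\underline v,\bar v]$ is*

$$1+\min\{j:\ \sigma^j(\bar v)\le\underline v\}.$$

We next give an explicit test. For $v\in[v_i,v_{i+1}]$ put

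$$U_n(v)=p_i(v)W_n(v_i)+q_i(v)W_n(v_{i+1}), \tag{5}$$

and let

$$T^*(c)=\min\Big\{n\ge1:\ \max_{v_1\le v\le v_m}U_n(v)\ge c\Big\}. \tag{6}$$

The alarm region is closed and increasing in the $m$ CUSUMs, so $T^*(c)$ has the form (3) with $k=0$. For $m=2$ the test stops when

$$W_n(v_1)\ge c\,g\big(W_n(v_2)/c\big),\qquad g(y)=\min_{v_1\le v<v_2}\frac{1-q_1(v)y}{p_1(v)}\quad(0\le y<1),$$

with $g(y)=0$ for $y\ge1$. We compare it with the GLR test over a set $V$,

$$T_{\rm GLR}(c)=\min\Big\{n\ge1:\ \sup_{v\in V}W_n(v)\ge c\Big\}.$$

**Theorem 2.3.** *Let $d=1$, $m\ge2$ and $V=[v_1,v_m]$. Suppose that $E_{v_i}Z(v_{i+1})>0$, that is, $v_i>\sigma(v_{i+1})$, for all $i<m$. Then there is a constant $C$ such that, for all $c\ge1$ and $v\in V$,*

$$T^*(c)\le T_{\rm GLR}(c)\ \text{ on every sample path},\qquad E_0T^*(c)\ge\frac{e^c}{C\,c^{d/2}},\qquad D_v(T^*(c))\le\frac c{I(v)}+C. \tag{7}$$

*Consequently, for $c=\log\gamma+\frac d2\log\log\gamma+C'$ with a suitable constant $C'$ and all large $\gamma$, we have $E_0T^*(c)\ge\gamma$ and*

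$$\sup_{v\in V}I(v)D_v(T^*(c))\le\log\gamma+\frac d2\log\log\gamma+O(1). \tag{8}$$

**Remark 2.** The maximum in (6) is easy to compute. Solve the two linear equations $v_jx-\psi(v_j)t=W_n(v_j)$, $j=i,i+1$, for $(t,x)$. Then $t\ge0$ and $U_n(v)=vx-\psi(v)t$ on $[v_i,v_{i+1}]$. This is the log-likelihood ratio of a sample of size $t$ with sum $x$. In effect, two CUSUMs estimate both the time since the change and the sum accumulated since then.

**Example.** For a change from $N(0,1)$ to $N(v,1)$ we have $\sigma(v)=v/2$. With two references,

$$\mathcal E=[v_1,v_2]\ \text{ if } v_2\le2v_1,\qquad \mathcal E=\{v_1\}\cup[v_2-v_1,v_2]\ \text{ if } v_2>2v_1 .$$

An interval $[\underline v,\bar v]$ needs exactly $1+\lceil\log_2(\bar v/\underline v)\rceil$ CUSUMs. For $[1/4,3]$ this is five. Five geometrically spaced references also give (8), because $12^{1/4}<2$.

### 2.2. Several parameters

**Theorem 2.4.** *Let $d\ge1$ and let $V\subset\Theta\setminus\{0\}$ be compact. There are finitely many references, depending only on $V$ and the family, and tests $T^*(c)$ of the form (3) for which (7) and (8) hold. These tests have $k=0$ and limits that do not depend on $n$. Every point of $\Theta\setminus\{0\}$ has a compact neighbourhood for which $d+1$ references suffice.*

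**Remark 3.** The two leading terms in (8) are those of the minimax bound of Siegmund and Yakir (2008) for full-dimensional sets of alternatives and tests with unrestricted memory. We do not use their result. Theorem 2.4 covers, for example, a joint change in a normal mean and variance over a compact set that excludes the in-control pair.

## 3. Numerical illustration

Let the observations have density $\alpha x^{-1-\alpha}$ on $x\ge1$. Suppose that $\alpha$ falls from a known $\alpha_0<1$ to an unknown value. This is the setting of Section 2.1 with $v=\alpha_0-\alpha$ and $Y=\log X-1/\alpha_0$. Under the index $\alpha$, the CUSUM with reference index $\alpha_i$ has drift

$$\mu_i(\alpha)=\log\frac{\alpha_i}{\alpha_0}+\frac{\alpha_0-\alpha_i}{\alpha}.$$

In terms of the index, $\sigma$ is therefore the logarithmic mean

$$\alpha\ \longmapsto\ \frac{\alpha_0-\alpha}{\log\alpha_0-\log\alpha}.$$

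Tang and Han (2024) take $\alpha_0=0.9$ and post-change indices from $0.7$ to $0.3$. The map sends $0.3$ to $0.546$, which is less than $0.7$. By Corollary 2.2, two CUSUMs cannot be optimal on $[0.3,0.7]$, whatever fixed number of sliding means is added. The map sends $0.54$ to $0.705$. Hence the three references $0.7$, $0.54$ and $0.3$ satisfy the hypothesis of Theorem 2.3.

Table 1 gives the limiting ratio of the delay to Lorden's bound. For charts with a common constant limit, this ratio is the Kullback–Leibler information divided by $\max_i\mu_i(\alpha)$. The entries are limits as $\gamma\to\infty$ and do not describe performance at a particular finite ARL.

**Table 1.** Limiting ratio of the worst-case delay to Lorden's bound, $\alpha_0=0.9$.

| Post-change index $\alpha$ | 0.70 | 0.62 | 0.50 | 0.40 | 0.30 |
|---|---|---|---|---|---|
| One CUSUM, reference 0.54 | 9.94 | 1.13 | 1.01 | 1.13 | 1.31 |
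| Three CUSUMs, constant limit | 1 | 1.11 | 1.01 | 1.09 | 1 |
| The same three CUSUMs, test (6) | 1 | 1 | 1 | 1 | 1 |

## 4. Conclusion

The results have two parts.

(1) For upward changes in a one-parameter exponential family, we have determined where a monotone CUSUM-OAL test can attain Lorden's bound. Each sliding mean adds at most one parameter, whereas a second CUSUM adds an interval.

(2) On any compact subset of $\Theta\setminus\{0\}$, finitely many fixed CUSUMs give a test that never stops later than the GLR test with the same threshold and that satisfies (8). We have not determined the least number of CUSUMs when $d>1$.

## Appendix: Proofs of theorems

Write $L=\log\gamma$. We begin with a delay bound and five lemmas.

Consider a random walk with increments $\xi$ of positive mean and finite variance. Lorden (1970) showed that its mean first passage time over $c\ge0$ is at most $c/E\xi+E\xi^2/(E\xi)^2$. Now $W_n(w)\ge\sum_{i=\tau}^nZ_i(w)$ for $n\ge\tau$. Hence, if $T$ stops no later than the first $n$ with $W_n(w)\ge c$, and if $E_vZ(w)>0$, then

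$$D_v(T)\le\frac{c}{E_vZ(w)}+\frac{E_vZ(w)^2}{(E_vZ(w))^2}. \tag{A.1}$$

Since the maximum of a sum is at most the sum of the maxima, we also have

$$Z(v)=\sum_ip_iZ(v_i),\ \ p_i\ge0\quad\Longrightarrow\quad W_n(v)\le\sum_ip_iW_n(v_i). \tag{A.2}$$

Say that an adapted process $U$ *has constant $C$* if $E_0e^{U_T}\le1+CE_0T$ for every bounded stopping time $T$. Up to normalization, this is the e-detector property of Shin, Ramdas and Rinaldo (2024), and the first lemma is its usual consequence.

**Lemma A.1.** *Let $U^{(j)}$ be countably many processes with constants $C_j$. Let $T\ge1$ be a stopping time such that, on $\{T<\infty\}$, $U^{(j)}_T\ge c_j$ for some $j$. Then*

$$E_0T\ge\Big(\sum_j(1+C_j)e^{-c_j}\Big)^{-1}.$$

*Proof.* We may assume $E_0T<\infty$. Fatou's lemma applied to $T\wedge n$ gives $E_0\exp U_T^{(j)}\le(1+C_j)E_0T$. Now take expectations in $1\le\sum_j\exp(U_T^{(j)}-c_j)$. ∎

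**Lemma A.2.** *Let $S$ be finite and $Z(v)=\sum_{i\in S}p_iZ(v_i)$, with $p_i>0$ and $v_i\neq0$. Suppose that $\sum_{i\in A}p_i<1$ for every proper subset $A$ of $S$. Then*

$$\rho_A:=E_0\exp\sum_{i\in A}p_iZ(v_i)<1$$

*for every nonempty proper $A$. The process $\sum_{i\in S}p_iW_n(v_i)$ has a finite constant, which depends only on $|S|$ and on an upper bound $\rho<1$ for these $\rho_A$. A single CUSUM has constant $1$.*

*Proof.* We have $\log\rho_A=\psi(\sum_Ap_iv_i)-\sum_Ap_i\psi(v_i)$. This is negative by strict convexity of $\psi$, when the remaining weight $1-\sum_Ap_i$ is placed at $0$. Also $\rho_\emptyset=\rho_S=1$.

Put $G_n^A=\exp\sum_{i\in A}p_iW_n(v_i)$. Multiply the inequalities

$$e^{p_iW_n(v_i)}\le1+e^{p_iW_{n-1}(v_i)}e^{p_iZ_n(v_i)}$$

over $i\in A$ and take conditional expectations. This gives

$$E_0[G_n^A\mid\mathcal F_{n-1}]\le\sum_{B\subset A}\rho_BG_{n-1}^B .$$

For a bounded stopping time $T$, the numbers $x_A=E_0\sum_{n=0}^{T-1}G_n^A$ are therefore finite. Multiplying by $1\{T\ge n\}$, taking expectations and summing over $n\ge1$, we get

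$$x_A+E_0G_T^A-1\le\rho_Ax_A+\sum_{B\subsetneq A}x_B. \tag{A.3}$$

Here $x_\emptyset=E_0T$ and $G_T^A\ge1$. For nonempty proper $A$, (A.3) gives $(1-\rho)x_A\le\sum_{B\subsetneq A}x_B$. By induction, each such $x_A$ is at most a constant times $E_0T$. For $A=S$, (A.3) reads $E_0G_T^S\le1+\sum_{B\subsetneq S}x_B$, which proves the remaining claims. ∎

The constant in Lemma A.2 blows up when a weight approaches $1$, as happens in (5) near each reference. The next lemma gives a uniform constant. It adds a second exponential to cancel the effect of reflection, in the spirit of the compensation method of Adan, Wessels and Zijm (1993).

**Lemma A.3.** *Let $d=1$, $0<v_1<v_2$ and $E_{v_1}Z(v_2)>0$. There is $r\in(0,v_1/v_2]$ with $E_{v_1}e^{-rZ(v_2)}\le1$. For every $v\in[v_1,v_2]$, the process $U_n(v)$ in (5) has constant $(1+1/r)\,E_0[Z(v_1)^-]$.*

*Proof.* The function $r\mapsto E_{v_1}e^{-rZ(v_2)}$ equals $1$ at $0$ and has negative derivative there, so $r$ exists.

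Let $v<v_2$, and write $p=p_1(v)$ and $q=q_1(v)$. Since $v_1>\sigma(v_2)$, we have $0<p\le1$. Define

$$\phi(y)=e^{qy}+\frac q{pr}e^{-pry},\qquad F(x,y)=e^{px}\phi(y).$$

The function $\phi$ is convex with $\phi'(0)=0$, so its minimum is at $0$. We have $E_0e^{pZ(v_1)+qZ(v_2)}=1$. By Jensen's inequality,

$$E_0e^{p(Z(v_1)-rZ(v_2))}\le\big(E_{v_1}e^{-rZ(v_2)}\big)^p\le1 .$$

Therefore, for all real $x$ and $y$,

$$E_0F(x+Z(v_1),y+Z(v_2))\le F(x,y). \tag{A.4}$$

Since $\kappa_1<\kappa_2$, we have $Z_n(v_2)/v_2<Z_n(v_1)/v_1$, and so $W_n(v_2)/v_2\le W_n(v_1)/v_1$. Put $x=W_{n-1}(v_1)+Z_n(v_1)$ and $y=W_{n-1}(v_2)+Z_n(v_2)$. Then $y/v_2<x/v_1$.

If $x\ge0$, then $F(x^+,y^+)\le F(x,y)$, because $\phi(y^+)\le\phi(y)$. If $x<0$, then $y<0$ as well, and

$$F(x^+,y^+)-F(x,y)\le\phi(0)(1-e^{px})\le p\,\phi(0)\,Z_n(v_1)^- .$$

Here $p\phi(0)=p+q/r\le1+1/r$. Combining these bounds with (A.4), we obtain for bounded $T$

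$$E_0F(W_T(v_1),W_T(v_2))-\phi(0)\le(1+1/r)\,E_0[Z(v_1)^-]\,E_0T .$$

Since $W_T(v_1)\ge rW_T(v_2)$, the left side is at least $E_0e^{U_T(v)}-1$. The case $v=v_2$ follows by Fatou's lemma. ∎

The last two lemmas concern $d=1$. For a block $y_1,\dots,y_{2l}$ of values of $Y$, let $R_j$ be the sum of its last $j$ terms. Define $H=(H_0,\dots,H_m)$ by

$$H_0=R_{2l},\qquad H_i=\max_{0\le j\le2l}(R_j-j\kappa_i)\quad(1\le i\le m).$$

Suppose the first half of the block is drawn from $P_0$ and the second from $P_u$, with $u>0$. The functional law of large numbers then gives, in probability,

$$H/l\ \to\ h(u):=\big(\psi'(u),\,(\psi'(u)-\kappa_1)^+,\dots,(\psi'(u)-\kappa_m)^+\big). \tag{A.5}$$

Inequalities between vectors are understood in every coordinate.

**Lemma A.4.** *Let $v\in\Theta_+\setminus\mathcal E$. There are a vector $h^*$, a number $\beta>0$ and a compact interval $N\subset\Theta_+$ with $v$ in its interior such that, for all $u\in N$ and all large $l$,*

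$$h(u)<h^*,\qquad P_0(H\ge lh^*)\ge e^{-l(I(u)-\beta)}.$$

*Proof.* Let $\psi^*$ be the Legendre transform of $\psi$, and put $\mu=\psi'(v)$. The *cost* of a piecewise linear path $f$ on $[0,2]$ with $f(0)=0$ is $\int_0^2\psi^*(f'(s))\,ds$. A straight segment from the origin to $(t,x)$ costs $t\psi^*(x/t)$. At $(1,\mu)$ this function has value $I(v)$ and gradient $(-\psi(v),v)$.

Say that a point $(s,x)$ *serves* the index $j$ if $x-\kappa_js\ge\mu-\kappa_j$. We construct a path of cost less than $I(v)$ such that each $j$ is served by one of its vertices. Let $\eta>0$ be small.

*Case 1: $v>v_m$.* Go straight to $(1+\eta,\mu+\kappa_m\eta)$. This point serves every $j$. The cost is $I(v)-\eta v(\kappa(v)-\kappa_m)+O(\eta^2)$.

*Case 2: $v<v_1$.* Go straight to $(1-\eta,\mu-\kappa_1\eta)$. This point serves every $j$. The cost is $I(v)-\eta v(\kappa_1-\kappa(v))+O(\eta^2)$.

*Case 3: $v_i<v<v_{i+1}$ and $p_i(v)>1$.* Go straight to $(1-\eta,\mu-\kappa_{i+1}\eta)$, which serves every $j\ge i+1$. Continue with slope $\psi'(v_i)$ for a time

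$$s_0=\eta\,\frac{\kappa_{i+1}-\kappa_i}{\psi'(v_i)-\kappa_i}.$$

The new vertex $(s,x)$ satisfies $x-\kappa_is=\mu-\kappa_i$. The inequality $p_i(v)>1$ forces $v_i<\sigma(v_{i+1})$, that is, $\psi'(v_i)<\kappa_{i+1}$. Thus $s_0>\eta$ and $s>1$, so this vertex serves every $j\le i$. Since $I(v_i)=v_i(\psi'(v_i)-\kappa_i)$, the cost is

$$I(v)-\eta v(\kappa_{i+1}-\kappa(v))+s_0I(v_i)+O(\eta^2)=I(v)-\eta\,v_i(\kappa_{i+1}-\kappa_i)(p_i(v)-1)+O(\eta^2).$$

In each case, continue straight to $(3/2,\mu)$ and then stay constant. The connecting slope is $O(\eta)$, so the added cost is $O(\eta^2)$. Fix $\eta$ small enough that the total cost is less than $I(v)$.

Now insert an initial segment of duration $\zeta<1/2$ and slope $\psi'(v_m)$, and shorten the final constant segment by $\zeta$. This adds $\zeta I(v_m)$ to the cost, which stays below $I(v)$ for small $\zeta>0$. Since $\psi'(v_m)>\kappa_j>0$ for all $j$, the new path $f$ satisfies

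$$f(2)>\mu,\qquad\max_s\big(f(s)-\kappa_js\big)>(\mu-\kappa_j)^+\quad(1\le j\le m),$$

where the maxima are over its vertices. Choose $h^*$ strictly between $h(v)$ and the vector of these left sides.

Apply the lower bound in Cramér's theorem to each of the finitely many segments of $f$, reading the block backwards. By independence, $\liminf l^{-1}\log P_0(H\ge lh^*)>-I(v)$. Continuity of $h$ and $I$ now gives $N$ and $\beta$. ∎

**Lemma A.5.** *Take $N$ and $\beta$ from Lemma A.4, and put $\beta'=\frac14\min\{1,\beta/\max_NI\}$. Let $u\in N$, $t=1/I(u)$ and $0<\delta<t/4$. Suppose that, along a sequence $\gamma\to\infty$, no window of a design lies in $[(t-2\delta)L,(t+2\delta)L]$. Then, along this sequence,*

$$\liminf D_u(T_\gamma)/L\ge t+\beta'\delta .$$

*Proof.* Put $\varepsilon=\beta'\delta$ and $T=T_\gamma$. Suppose that $D_u(T)\le(t+\varepsilon)L$ along a subsequence. Let $l=\lfloor\delta L\rfloor$ and $M=l+\lfloor(t+2\varepsilon)L\rfloor$. Steps 1 and 2 follow the method of Lai (1998).

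*Step 1: an interval with few false alarms.* There is $\nu\ge0$ with $P_0(T>\nu)>0$ and

$$P_0(T\le\nu+M\mid T>\nu)\le2M/\gamma. \tag{A.6}$$

Otherwise $P_0(T>jM)\le(1-2M/\gamma)^j$ for all $j$, which would give $E_0T\le\gamma/2$.

Let $P$ and $Q$ be the laws $P_0$ and $\mathbf P_{\nu+l+1,u}$, each conditioned on $\{T>\nu\}$. Put $\Delta=T-\nu-l$. Then $E_Q\Delta^+\le(t+\varepsilon)L$.

*Step 2: the time of the alarm.* The event $\{\Delta\le(t-\varepsilon)L\}$ involves $\lfloor(t-\varepsilon)L\rfloor$ post-change observations. Their log-likelihood ratio is $(1-\varepsilon I(u))L+o(L)$ in $Q$-probability. So, by (A.6),

$$Q(\Delta\le(t-\varepsilon)L)\le e^{(1-\varepsilon I(u)/2)L}\,\frac{2M}\gamma+o(1)\to0 .$$

Moreover,

$$t+\varepsilon\ \ge\ E_Q\Delta^+/L\ \ge\ (t-\varepsilon)\,Q(\Delta>(t-\varepsilon)L)+3\varepsilon\,Q(\Delta>(t+2\varepsilon)L).$$

Let $\mathcal J$ be the set of times $n$ with $(t-\varepsilon)L<n-\nu-l\le(t+2\varepsilon)L$. The last two displays give $\liminf Q(T\in\mathcal J)\ge1/3$.

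*Step 3: the test sees the block only through $H$.* Let $H$ be computed from the block $Y_{\nu+1},\dots,Y_{\nu+2l}$. Let $X'$ denote the other observations up to time $\nu+M$. The block is independent of $X'$ under both $P$ and $Q$.

Fix $n\in\mathcal J$. Since $\varepsilon\le\delta/4$, we have $n-\nu-2l>(t-2\delta)L$ and $n-\nu<(t+2\delta)L$. Each window ending at $n$ therefore contains the whole block or none of it. So each $\hat Z_n(a_j)$ is a function of $(H_0,X')$ that is nondecreasing in $H_0$.

The quantity $W_n(v_i)/v_i$ is the largest sum of $Y-\kappa_i$ over a terminal segment of the data. Segments that miss the block depend only on $X'$. The best segment starting in the block or immediately after it contributes $H_i$ plus a function of $X'$. Each longer segment contributes $H_0$ plus a function of $X'$. These expressions are defined and nondecreasing for all $H\in\mathbb R^{m+1}$.

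Since $g_n$ is nonincreasing, the indicator of the inequality in (3) at time $n$ can be written as $\chi_n(H,X')$, with $\chi_n$ nondecreasing in $H$.

*Step 4: replacing the block.* Let

$$B=\{\chi_n(lh^*,X')=1\text{ for some }n\in\mathcal J\}.$$

By (A.5), $Q(H\le lh^*)\to1$. Steps 2 and 3 then give $\liminf Q(B)\ge1/3$. The event $B$ depends only on $X'$, which contains $M-2l$ post-change observations. A change of measure and the law of large numbers give

$$P(B)\ge\exp\{-(t+2\varepsilon-\delta)I(u)L-o(L)\}.$$

On $B\cap\{H\ge lh^*\}$ we have $T\le\nu+M$. By (A.6), independence and Lemma A.4,

$$2Me^{-L}\ge P(B)\,P(H\ge lh^*)\ge\exp\{-(1+2\varepsilon I(u)-\beta\delta)L-o(L)\}.$$

This is impossible for large $L$, because $2\varepsilon I(u)\le\beta\delta/2$ and $M=O(L)$. ∎

**Proof of Theorem 2.1.** (i) Given a design, choose a sequence $\gamma\to\infty$ along which each $a_j/L$ has a limit $\bar a_j\in[0,\infty]$. Let $v\in\Theta_+\setminus\mathcal E$, and suppose that $1/I(v)$ is none of the $\bar a_j$. Lemma A.5, with $u=v$ and small $\delta$, shows that the design is not optimal at $v$. Since $I$ is strictly increasing on $\Theta_+$, at most $k$ points remain.

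(ii) Choose a sequence $w_1,w_2,\dots$ dense in $\mathcal E$, each term of which is either a reference or a point of some $(v_i,v_{i+1})$ where $p_i<1$. This is possible by the description of $\mathcal E$ after (4). At a reference, set $U_n(w_j)=W_n(w_j)$. At the other points both weights in (5) lie in $(0,1)$. By Lemma A.2, each $U_n(w_j)$ has a finite constant $C_j$.

For $1\le j\le k$ put $a_j=\lceil(L+L^{2/3})/I(u_j)\rceil$. Let $T_\gamma$ be the first $n\ge1$ at which one of the following holds:

- $U_n(w_j)\ge L+\log\big(2^{j+1}(1+C_j)\big)$ for some $j\ge1$;
- $n\ge a_j$ and $\sum_{i=n-a_j+1}^nZ_i(u_j)\ge L+\log(4k)$ for some $j\le k$.

The thresholds in the first condition tend to infinity and the weights are bounded, so the alarm region is closed. The sum in the second condition is an increasing affine function of $\hat Z_n(a_j)$. Thus $T_\gamma$ has the form (3).

That sum is at most $W_n(u_j)$, which has constant $1$. Lemma A.1 therefore gives $E_0T_\gamma\ge\gamma$.

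Let $v\in\mathcal E$. By (A.1) and (A.2), $\limsup D_v(T_\gamma)/L\le1/E_vZ(w_j)$ whenever $E_vZ(w_j)>0$. Taking $w_j$ arbitrarily close to $v$ proves optimality at $v$.

Now let $v\ge u_j$, so that $E_vZ(u_j)\ge I(u_j)$. By Chebyshev's inequality, a block of $a_j$ post-change observations meets the second condition with probability $1-o(1)$. Successive blocks are independent, so

$$\limsup D_v(T_\gamma)/L\le1/I(u_j)\qquad(v\ge u_j). \tag{A.7}$$

In particular, the design is optimal at $u_j$.

(iii) Write $V=[\underline v,\bar v]$. For the upper bound, use the design of (ii) with $u_j=\underline v+(j-1)(\bar v-\underline v)/k$. For $v\in V$, apply (A.7) with the largest $u_j\le v$. Since $I$ is positive and Lipschitz on $V$, we have $I(v)/I(u_j)\le1+C/k$.

For the lower bound, fix $v\in V\setminus\mathcal E$ and take $N$ from Lemma A.4. The image of $N\cap V$ under $1/I$ is an interval of some length $\lambda>0$, independent of $k$. Given a design, define the $\bar a_j$ as in (i). The image contains an open interval of length $\lambda/(k+1)$ with no $\bar a_j$ in it. Let $t=1/I(u)$ be the midpoint of that interval, and put $\delta=\lambda/(8(k+1))$. Then $\delta<t/4$, and Lemma A.5 gives

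$$\limsup_{\gamma\to\infty}\frac{I(u)D_u(T_\gamma)}{L}\ge1+\frac{\beta'\lambda\min_NI}{8(k+1)}.\qquad∎$$

**Proof of Corollary 2.2.** The iterates $\sigma^j(\bar v)$ decrease to $0$, so the stated minimum is finite. If $\sigma^{m-1}(\bar v)\le\underline v$, take $v_i=\sigma^{m-i}(\bar v)$. Then $\mathcal E\supset[\underline v,\bar v]$, and Theorem 2.1(ii) applies.

Conversely, suppose a design is optimal on $V=[\underline v,\bar v]$. The set $V\setminus\mathcal E$ is open in $V$, and it is finite by Theorem 2.1(i). Hence it is empty. Let $w_i$ be the point of $V$ nearest to $v_i$. Then $w_1=\underline v$ and $w_m=\bar v$.

If $w_i<w_{i+1}$, then $(w_i,w_{i+1})\subset\mathcal E\cap(v_i,v_{i+1})$. Every point of the latter set exceeds $\sigma(v_{i+1})$, so $w_i\ge\sigma(v_{i+1})\ge\sigma(w_{i+1})$. The inequality $w_i\ge\sigma(w_{i+1})$ also holds if $w_i=w_{i+1}$. Iterating it gives $\underline v\ge\sigma^{m-1}(\bar v)$. ∎

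**Proof of Theorem 2.3.** We prove (7) in any dimension $d$ under the following hypothesis, which will also serve for Theorem 2.4.

**(H)** The set $V$ is covered by finitely many closed cubes $K\subset\Theta\setminus\{0\}$. On each cube, $Z(v)=\sum_ip_i^K(v)Z(v_i^K)$ for finitely many references $v_i^K$. The functions $p_i^K$ are nonnegative, twice continuously differentiable and not identically zero. The processes $U_n^K(v)=\sum_ip_i^K(v)W_n(v_i^K)$, $v\in K$, have a common finite constant.

Under (H), let $T^*(c)$ be the first $n$ with $\max_K\max_{v\in K}U_n^K(v)\ge c$. In the setting of Theorem 2.3, Lemma A.3 gives (H) with the intervals $[v_i,v_{i+1}]$ as cubes, and this test is (6).

By (A.2), $U_n^K(v)\ge W_n(v)$, so $T^*(c)\le T_{\rm GLR}(c)$. The delay bound follows from (A.1) with $w=v$, since $E_vZ(v)^2/I(v)^2$ is bounded on $V$.

For the in-control ARL, place on each cube the product grid with $\lceil\sqrt c\rceil+1$ equally spaced points per edge, endpoints included. Let $x$ be a nonnegative vector such that $f(v)=\sum_ip_i^K(v)x_i$ has maximum at least $c$ on $K$. We claim that $f\ge c-C_1$ at some grid point, where $C_1$ does not depend on $x$ or $c$.

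After scaling $x$ down, we may assume that the maximum equals $c$. Then $x_i\le c/\max_Kp_i^K$, so the second derivatives of $f$ are $O(c)$. Let $v^*$ be a maximizer, and obtain $v'$ by rounding each coordinate of $v^*$ to the grid. Coordinates at an endpoint do not move, and the partial derivatives in the other coordinates vanish at $v^*$. Thus $\nabla f(v^*)\cdot(v'-v^*)=0$. Since $|v'-v^*|^2=O(1/c)$, Taylor's formula proves the claim.

Hence, at time $T^*(c)$, one of $O(c^{d/2})$ processes with a common constant is at least $c-C_1$. Lemma A.1 gives $E_0T^*(c)\ge e^c/(Cc^{d/2})$, which completes (7).

Finally, take $c=L+\frac d2\log L+\log(2C)$. The lower bound for the ARL becomes $2\gamma(L/c)^{d/2}$, which exceeds $\gamma$ for large $\gamma$. The delay bound in (7) then gives (8). ∎

**Proof of Theorem 2.4.** It suffices to verify (H). Fix $w\in\Theta\setminus\{0\}$. Choose affinely independent vectors $e_0,\dots,e_d\in\mathbb R^d$ with sum zero, and put $v_i=w+\varepsilon e_i$. Consider the invertible linear map of $\mathbb R^{d+1}$ given by

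$$(x,y)\mapsto\Big(s,\ \frac{x-sw}{\varepsilon}\Big),\qquad s=\frac{x\cdot\nabla\psi(w)-y}{I(w)} .$$

It sends $(w,\psi(w))$ to $(1,0)$. At $(v_i,\psi(v_i))$, Taylor's formula gives $s=1+O(\varepsilon^2)$, so the image is $(1,e_i)+O(\varepsilon)$. The vectors $(1,e_i)$ form a basis whose average is $(1,0)$.

It follows that, for small $\varepsilon$, the vectors $(v_i,\psi(v_i))$ form a basis, and that the coordinates of $(w,\psi(w))$ in this basis tend to $1/(d+1)$ as $\varepsilon\to0$. Fix $\varepsilon$ so that all $v_i$ lie in $\Theta\setminus\{0\}$ and all these coordinates lie in $(0,1/d)$.

Let $p_i(v)$ be the coordinates of $(v,\psi(v))$ in this basis. They are smooth in $v$, and $Z(v)=\sum_{i=0}^dp_i(v)Z(v_i)$. On a small closed cube $K\subset\Theta\setminus\{0\}$ centred at $w$, we still have $0<p_i(v)<1/d$. So Lemma A.2 applies at every $v\in K$. The numbers $\rho_A$, for nonempty proper $A$, are continuous in $v$ and hence bounded away from $1$ on $K$. The constant in that lemma is therefore uniform on $K$.

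This proves (H) for $K$ with $d+1$ references. By compactness, finitely many such cubes cover $V$, so (H) holds for $V$. The alarm region of the resulting test is closed and increasing in finitely many CUSUMs, and it does not depend on $n$. The test therefore has the stated form. ∎

## References

Adan, I. J. B. F., Wessels, J. and Zijm, W. H. M. (1993). A compensation approach for two-dimensional Markov processes. *Adv. Appl. Probab.*, 25, 783–817.

Avram, F., Palmowski, Z. and Pistorius, M. R. (2008). Exit problem of a two-dimensional risk process from the quadrant: exact and asymptotic results. *Ann. Appl. Probab.*, 18, 2421–2449.

Halme, T., Poor, H. V. and Koivunen, V. (2026). Sequential change detection using mixtures of predictive distributions. arXiv:2606.05072.

Han, D., Tsung, F., Hu, X. and Wang, K. (2007). CUSUM and EWMA multi-charts for detecting a range of mean shifts. *Statist. Sinica*, 17, 1139–1164.

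Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory*, 44, 2917–2929.

Lieshout, P. and Mandjes, M. (2007). Tandem Brownian queues. *Math. Methods Oper. Res.*, 66, 275–298.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.*, 41, 520–527.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 42, 1897–1908.

Lorden, G. and Pollak, M. (2008). Sequential change-point detection procedures that are nearly optimal and computationally simple. *Sequential Anal.*, 27, 476–512.

Mei, Y. (2010). Efficient scalable schemes for monitoring a large number of data streams. *Biometrika*, 97, 419–433.

Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. *Ann. Statist.*, 14, 1379–1387.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika*, 41, 100–115.

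Romano, G., Eckley, I. A., Fearnhead, P. and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. *J. Mach. Learn. Res.*, 24.

Shin, J., Ramdas, A. and Rinaldo, A. (2024). E-detectors: a nonparametric framework for sequential change detection. *New England J. Statist. Data Sci.*, 2, 229–260.

Siegmund, D. O. and Yakir, B. (2008). Minimax optimality of the Shiryayev–Roberts change-point detection rule. *J. Statist. Plann. Inference*, 138, 2815–2825.

Tang, F. and Han, D. (2023). An CUSUM test with observation-adjusted control limits in change detection. arXiv:2303.04628.

Tang, F. and Han, D. (2024). The CUSUM test with observation-adjusted control limits in parameters change detection for the extremely heavy-tailed distributions sequences. arXiv preprint, November 2024.

Xie, L., Moustakides, G. V. and Xie, Y. (2023). Window-limited CUSUM for sequential change detection. *IEEE Trans. Inf. Theory*, 69. arXiv:2206.06777.
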